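# Continuity vs Approximation in Primal-Dual MRF Optimization: For Metric Potentials on General Graphs, the Price Is the Line Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal-dual algorithms for dynamic MRFs, such as Fast-PD, rest on the expectation that a small change in the potentials calls for a small change in the dual solution. We ask whether the dual part of a pair satisfying relaxed complementary slackness can be chosen as a continuous function of the singleton potentials. For a metric pairwise potential, the best approximation factor for which this is possible on all graphs turns out to be exactly the least distortion with which the labels embed in the real line. For the Potts model with $k$ labels it is $k-1$, whereas 2 is attainable without continuity. The lower bound is independent of running time, and holds on every graph with a sufficiently large clique minor. Under the stricter conditions used by Fast-PD itself, continuity already fails for three Potts labels on a $4\times3$ grid. Memory changes the answer. For the Potts model, an algorithm with hysteresis maintains factor $2+2\varepsilon$, and its total flow is $O(k/\varepsilon)$ times the sum of the initial energy and the total change in the singleton potentials.

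## I. Introduction

Many problems in computer vision ask for a labeling $x$ of a graph $\mathcal G=(\mathcal V,\mathcal E)$ that minimizes an MRF energy

$$E(x)=\sum_{p\in\mathcal V}c_p(x_p)+\sum_{pq\in\mathcal E}w_{pq}\,d(x_p,x_q).\tag{1}$$

The labels come from a set $\mathcal L$ of size $k\ge3$. The singleton potentials $c_p(a)$ are nonnegative and the weights $w_{pq}$ are positive. The function $d$ is symmetric, zero on the diagonal and positive elsewhere. We write $d_{\min}$ and $d_{\max}$ for its extreme positive values. In the Potts model all these values equal 1.

In video applications the singleton potentials drift from frame to frame. The Fast-PD algorithm of Komodakis, Tziritas and Paragios [1] exploits this by keeping a dual solution that certifies its labeling, and starting each frame from the previous pair. Its speed is attributed to the new pair lying near the old one. The labeling is discrete, so it must occasionally jump. The dual solution is essentially a collection of flows, and with two labels it need not jump at all. With more labels, two questions arise:

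- Can the dual solution be chosen to depend continuously on the potentials, and at what cost in approximation quality?
- If that cost is high, can an algorithm avoid it by remembering earlier frames?

We make the following contributions.

**The conditions of Fast-PD force jumps.** For three or more Potts labels, no choice of pairs satisfying the termination conditions of Fast-PD is continuous on a grid with at least $4\times3$ nodes. On general graphs, these conditions admit a continuous choice only when $d$ is a distance between points of a line.

**The exact price of continuity.** Our main result allows all the relaxations of the primal-dual schema. When $d$ is a metric, a continuous choice with factor $f$ exists on all graphs if and only if $d$ embeds in the line with distortion at most $f$. Thus no continuous choice has a better factor than the one obtained by placing the labels on a line and solving the resulting problem exactly.

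**Memory with hysteresis.** Warm-starting alone does not remove the difficulty: Fast-PD can be made to jump forever by arbitrarily small changes. We give a variant that declines marginal improvements. At a $1+\varepsilon$ loss in the guarantee, its total flow is bounded in terms of the initial energy and the total change of the singleton potentials.

Section II discusses related work, and Section III sets up the conditions. Section IV treats the conditions of Fast-PD, Section V gives the main result, and Section VI turns to algorithms with memory. Section VII concludes. The proofs are in Appendices A–C.

## II. Related work

Reuse of flows across frames was developed for binary MRFs by Kohli and Torr [4] and by Juan and Boykov [5]. It was extended to multi-label problems in [1] and [6]. The primal-dual conditions come from Komodakis and Tziritas [2], who used them to generalize α-expansion [3]. Theorem 6 of [1] relates the primal-dual gap to the number of later augmenting paths, but only approximately. Lang, Sontag and Vijayaraghavan [12] showed that Potts expansion minima are LP optima of perturbed instances. We know of no earlier result on whether these certificates can vary continuously.

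The positive half of our main theorem uses known ideas. Distances on a line can be optimized exactly [7], and their LP relaxation is tight [8]. Replacing $d$ by a nearby tractable distance is also standard; see Kumar and Dokania [10]. The new part is the converse. It recalls the theorem of Kolmogorov and Živný [11], by which finite-valued energies with arbitrary singleton potentials are tractable only if they are submodular for some ordering of the labels, unless P = NP. Our statement concerns approximation factors and needs no complexity assumption.

Kumabe and Yoshida [13] study Lipschitz continuity of the *primal* output of graph algorithms. They obtain it through randomization, since a deterministic discrete output must jump. That obstruction does not apply to dual variables.

The acyclicity condition in our proofs is familiar from triangulations of products of simplices [14], as are the staircases that we extract from it. The algorithm of Section VI combines the fixed bounds on balance variables of algorithm PD1 [2] with the idea behind approximate local search [15], which accepts only substantial improvements.

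## III. Primal-dual rules for MRF optimization

### A. Relaxed complementary slackness

As in [1], a dual solution $y$ consists of *balance variables* $y_{pq}(a)=-y_{qp}(a)$. They determine the *heights* and the *loads*

$$h_p(a)=c_p(a)+\sum_{q:\,pq\in\mathcal E}y_{pq}(a),\qquad \mathrm{load}_{pq}(a,b)=y_{pq}(a)-y_{pq}(b).$$

Let $u\ge0$ be a symmetric real function on pairs of labels, and let $\eta\ge0$. A pair $(x,y)$ is *$(u,\eta)$-certified* if, for all nodes, edges and labels,

$$h_p(x_p)\le h_p(a)+\eta\,c_p(a),\tag{2}$$

$$\mathrm{load}_{pq}(x_p,x_q)\ge w_{pq}\,d(x_p,x_q),\tag{3}$$

$$\mathrm{load}_{pq}(a,b)\le w_{pq}\,u(a,b).\tag{4}$$

For every labeling $x^*$, these conditions give

$$E(x)\le\sum_ph_p(x_p)\le(1+\eta)\sum_pc_p(x_p^*)+\sum_{pq:\,x_p^*\ne x_q^*}w_{pq}\,u(x_p^*,x_q^*).$$

Two cases matter most.

- Take $u=fd$ and $\eta=f-1$. After dividing $y$ by $f$, conditions (2)–(4) say that the dual is feasible and that every complementary slackness condition holds up to a factor $f$. This is the general schema of [1, Theorem 2], and we say that the pair has *factor $f$*.
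- Call the pair *exact* if $\eta=0$ and (3) holds with equality. The termination conditions of Fast-PD, (17)–(19) in [1], describe the exact pairs with $u\equiv2d_{\max}$.

### B. Rules and their jumps

Fix $\mathcal G$, $w$ and $d$. A *$(u,\eta)$-rule* assigns a $(u,\eta)$-certified pair $(x(c),y(c))$ to every vector $c$ of singleton potentials. The rule is *exact* if all its pairs are. We do not require a rule to be computable. Its *jump* is

$$J=\sup_c\ \limsup_{c'\to c}\ \max_{pq,a,b}\ \frac{|\mathrm{load}^{c'}_{pq}(a,b)-\mathrm{load}^{c}_{pq}(a,b)|}{w_{pq}},$$

where the superscript indicates the input. We call the rule *continuous* if $J=0$. Nothing is required of how $x(c)$ varies.

Complementary slackness is what makes this notion restrictive. An optimal dual of the LP relaxation can be chosen continuously, and for the Potts model rounding gives a labeling within a factor 2 of its value [9]. Such a pair need not satisfy conditions (2) and (3) with that factor, and these are the conditions that a primal-dual algorithm works with.

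## IV. The conditions of Fast-PD force jumps

Let $\mathcal H$ be the graph formed by a triangle $P_1P_2P_3$ and three nodes $Q_i$, where $Q_i$ is adjacent to $P_i$ and $P_{i+1}$. Indices are taken modulo 3.

**Theorem 1.** *Consider the Potts model with $k\ge3$ on a graph that has $\mathcal H$ as a minor, such as a 4-connected grid with at least $4\times3$ nodes. For any weights and any $u$, every exact rule has $J\ge1/3$.*

The proof (Appendix A) begins with a fixed-point argument that is used throughout the paper. Prescribe a distribution over the labels at every node. We find a single input near which the rule returns several labelings, and a mixture of these has exactly the prescribed marginals.

If the rule is continuous, one dual solution satisfies (3) for all of these labelings. On each edge, their label pairs must then all lead downhill for the same function $y_{pq}$. Suitable marginals make this impossible.

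## V. The price of continuity

Theorem 1 uses equality in (3), so one might hope to restore continuity by relaxing the conditions. Our main theorem determines how much relaxation is needed. Here $n(k)$ is an integer that depends only on $k$, and $K_n$ is the complete graph.

**Theorem 2.** *Suppose that $d$ is a metric or that $u$ is constant. The following are equivalent.*

1. *There is a map $t:\mathcal L\to\mathbb R$ with $d(a,b)\le|t_a-t_b|\le u(a,b)$ for all $a\ne b$.*
2. *Every weighted graph has a continuous $(u,0)$-rule.*
3. *For some $\eta\ge0$, some weighted graph with a $K_{n(k)}$ minor has a continuous $(u,\eta)$-rule.*

Large three-dimensional grids and large 8-connected grids have such minors. Statement 3 shows that slack in the singleton conditions does not help at all.

The ordering of the labels in statement 1 is not part of the input, and the proof (Appendix B) has to find it. We prescribe a fine net of distributions, one for each node of the clique. Ramsey's theorem extracts labelings from the mixture that are consistently ordered on every pair of labels. Sperner's lemma then produces an edge whose loads run through all $k$ labels in that order.

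### A. Optimal approximation factors

The *line distortion* of $d$ is the least $f$ for which some $t$ satisfies $d(a,b)\le|t_a-t_b|\le f\,d(a,b)$ for all $a,b$. Taking $u=fd$ in Theorem 2 gives the following.

**Corollary.** *For a metric $d$, the least factor attained by continuous rules on all graphs equals the line distortion of $d$.*

Any $k$ points at mutual distance at least $d_{\min}$ span an interval of length at least $(k-1)d_{\min}$. The factor is therefore at least $(k-1)d_{\min}/d_{\max}$. The map $t_a=a$ attains this bound in two standard cases:

| Pairwise potential | Factor of Fast-PD [1] | Best continuous factor |
|---|---|---|
| Potts | $2$ | $k-1$ |
| $\min(\lvert a-b\rvert,D)$, with $1\le D\le k-1$ | $2D$ | $(k-1)/D$ |

In particular, the Potts factor 2 is compatible with continuity on all graphs for three labels, but not for four.

### B. Exact rules and the size of the jumps

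The same argument also yields the next theorem (Appendix B).

**Theorem 3.** *Let $\mathcal G$ be a weighted graph with a $K_{n(k)}$ minor.*

*(a) A continuous exact rule with $u\equiv2d_{\max}$ exists on $\mathcal G$ if and only if $d(a,b)=|t_a-t_b|$ for some $t:\mathcal L\to\mathbb R$.*

*(b) For the Potts model, every rule with factor $f<k-1$ has $J\ge1-f/(k-1)$.*

For a fixed factor and many labels, an arbitrarily small change of the input can thus move a load by almost the entire weight of its edge.

## VI. Dynamic MRFs with memory

A warm-started algorithm is not a rule, since its output depends on earlier frames. This freedom does not by itself give stability.

**Theorem 4.** *Consider the Potts model with $k\ge3$ on a triangle whose weights all equal $w$, and let $0<\delta<w$. There is a sequence of inputs of period three, whose entries change by at most $\delta$ per frame, with the following property. Any algorithm that returns exact pairs, with labelings that no single label change improves, changes some load by at least $w/2$ in every period.*

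This applies to Fast-PD, whose final labeling is optimal under expansion moves when $d$ is a metric [1, Theorem 5].

The remedy is hysteresis. Fix $0<\varepsilon\le1$ and put $W_{pq}=w_{pq}d_{\max}$. Call an edge *cut* if its ends have different labels. We maintain

$$|y_{pq}(a)|\le(1+\varepsilon)W_{pq},\qquad y_{pq}(x_p)=\begin{cases}W_{pq}/2&\text{if }x_p\ne x_q,\\0&\text{if }x_p=x_q.\end{cases}\tag{5}$$

These invariants imply (3), and (4) with $u\equiv2(1+\varepsilon)d_{\max}$. Define the *margin*

$$s_p(a)=h_p(a)+\varepsilon c_p(a)-h_p(x_p),$$

and call $\max(-s_p(a),0)$ the *deficit*. Condition (2) with $\eta=\varepsilon$ says that all deficits vanish.

The network of a label $a$ has the node set $U=\{p:x_p\ne a\}$, together with a source and a sink.

- If $s_p(a)<0$, the source is joined to $p$ with capacity $-s_p(a)$.
- If $s_p(a)>0$, then $p$ is joined to the sink with capacity $s_p(a)$.
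- For neighbors $p,q\in U$, the arc $p\to q$ has capacity $(1+\varepsilon)W_{pq}-y_{pq}(a)$, and flow along it increases $y_{pq}(a)$.

The algorithm starts from any labeling, with the balance variables prescribed in (5) and all others zero. It processes each frame as follows.

```
while some deficit is positive:
    for each label a:
        push a maximum flow along simple augmenting paths
            in the network of a, and update y
        if a still has a positive deficit:
            S <- nodes reachable from the source in the residual network
            give label a to every node of S
            reset the balance variables prescribed in (5)
```

Let $\bar E(x)$ be the energy (1) with every cut edge charged $W_{pq}$. For inputs $c^0,\dots,c^T$, let $\bar E_0$ be its value for the initial labeling and input $c^0$. Put $\Gamma=\sum_{i=1}^T\|c^i-c^{i-1}\|_1$.

**Theorem 5.** *For any $d$ and any weighted graph, the algorithm ends each frame with a $(u,\varepsilon)$-certified pair, where $u\equiv2(1+\varepsilon)d_{\max}$. The total flow pushed is at most $2(k+1)(\bar E_0+\Gamma)/\varepsilon$. The total variation of each balance variable is $O(k(\bar E_0+\Gamma)/\varepsilon)$.*

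Theorems 4 and 5 are proved in Appendix C. When the capacities are integers, the flow bound also bounds the number of augmenting paths.

For the Potts model the pairs have factor $2+2\varepsilon$. A rule with such a bound on its variation would be continuous, as one sees by alternating between two nearby inputs. By Theorem 2, the guarantee of Theorem 5 therefore requires memory on general graphs once $k-1>2+2\varepsilon$.

## VII. Conclusions

For metric potentials on general graphs, a continuous primal-dual rule can certify exactly the factor that a line embedding of the labels provides. For the Potts model this is $k-1$. An algorithm with memory and hysteresis comes arbitrarily close to factor 2, with dual changes that are small in the amortized sense.

The lower bound has limits. Our $n(k)$ is very large, and we have not tried to optimize it. On planar graphs we obtain a lower bound for exact rules only, and the best continuous factor there remains open. Theorem 2 also leaves open the case of a non-metric $d$ with a non-constant $u$.

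## References

[1] N. Komodakis, G. Tziritas and N. Paragios. Performance vs computational efficiency for optimizing single and dynamic MRFs: Setting the state of the art with primal-dual strategies. *CVIU*, 112(1), 2008.

[2] N. Komodakis and G. Tziritas. Approximate labeling via graph cuts based on linear programming. *PAMI*, 29(8), 2007.

[3] Y. Boykov, O. Veksler and R. Zabih. Fast approximate energy minimization via graph cuts. *PAMI*, 23(11), 2001.

[4] P. Kohli and P. H. S. Torr. Efficiently solving dynamic Markov random fields using graph cuts. *ICCV*, 2005.

[5] O. Juan and Y. Boykov. Active graph cuts. *CVPR*, 2006.

[6] K. Alahari, P. Kohli and P. H. S. Torr. Dynamic hybrid algorithms for MAP inference in discrete MRFs. *PAMI*, 32(10), 2010.

[7] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *PAMI*, 25(10), 2003.

[8] C. Chekuri, S. Khanna, J. Naor and L. Zosin. Approximation algorithms for the metric labeling problem via a new linear programming formulation. *SODA*, 2001.

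[9] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *JACM*, 49(5), 2002.

[10] M. P. Kumar and P. K. Dokania. Rounding-based moves for semi-metric labeling. *JMLR*, 17, 2016.

[11] V. Kolmogorov and S. Živný. The complexity of conservative valued CSPs. *JACM*, 60(2), 2013.

[12] H. Lang, D. Sontag and A. Vijayaraghavan. Graph cuts always find a global optimum for Potts models (with a catch). *ICML*, 2021.

[13] S. Kumabe and Y. Yoshida. Lipschitz continuous algorithms for graph problems. *FOCS*, 2023.

[14] A. Postnikov. Permutohedra, associahedra, and beyond. *IMRN*, 2009.

[15] J. B. Orlin, A. P. Punnen and A. S. Schulz. Approximate local search in combinatorial optimization. *SIAM J. Computing*, 33(5), 2004.

[16] S. Kakutani. A generalization of Brouwer's fixed point theorem. *Duke Math. J.*, 8, 1941.

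[17] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49, 1952.

## Appendix A: Proof of Theorem 1 about exact rules on small graphs

We need two lemmas, which Appendix B uses as well. Let $\Delta$ be the simplex of distributions on $\mathcal L$.

**Lemma A.1.** *Take a $(u,\eta)$-rule with jump $J$, and prescribe $\nu_p\in\Delta$ for each node $p$. There are a dual solution $y$ satisfying (4) and a random labeling $X$ such that each $X_p$ has law $\nu_p$ and, on every edge and in every outcome,*

$$\mathrm{load}_{pq}(X_p,X_q)\ge w_{pq}\big(d(X_p,X_q)-J\big).\tag{6}$$

*If the rule is exact, then also*

$$\mathrm{load}_{pq}(X_p,X_q)\le w_{pq}\big(d(X_p,X_q)+J\big).\tag{7}$$

*Proof.* Let $B_0=\max_p\sum_qw_{pq}\max u$, and choose $B>B_0$. Suppose an input has $c_p(b)=0$ for some label $b$. Then (2) and (4) give

$$c_p(x_p)\le\sum_q\mathrm{load}_{pq}(b,x_p)\le B_0.\tag{8}$$

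For $c$ in the cube $C=[0,B]^{\mathcal V\times\mathcal L}$, put $\tilde c_p(a)=c_p(a)-\min_bc_p(b)$. Let $\mathcal X(c)$ be the set of labelings $x$ for which $c$ lies in the closure of $\{c'\in C:x(\tilde c')=x\}$. This set is nonempty. Since there are finitely many labelings, $\mathcal X(c')\subseteq\mathcal X(c)$ whenever $c'$ is close enough to $c$.

Identify labelings with their indicator vectors in $\Delta^{\mathcal V}$, and let $\mathrm{clip}$ be the coordinatewise projection onto $C$. On the compact convex set $C\times\Delta^{\mathcal V}$, consider

$$(c,\mu)\longmapsto\{\mathrm{clip}(c+\mu-\nu)\}\times\operatorname{conv}\mathcal X(c).$$

This map has a closed graph and nonempty convex values. By Kakutani's theorem [16], it has a fixed point $(c,\mu)$.

Suppose that $\mu_p\ne\nu_p$ for some $p$. Choose labels $a,b$ with $\mu_p(a)>\nu_p(a)$ and $\mu_p(b)<\nu_p(b)$. The equation $c=\mathrm{clip}(c+\mu-\nu)$ forces $c_p(a)=B$ and $c_p(b)=0$, so $\tilde c_p(a)=B$. Since $\mu_p(a)>0$, some $x\in\mathcal X(c)$ has $x_p=a$. The rule therefore gives $p$ the label $a$ at some input $\tilde c'$ with $\tilde c'_p(a)>B_0$. This contradicts (8).

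Hence $\nu=\mu\in\operatorname{conv}\mathcal X(c)$, which provides $X$. Take $y=y(\tilde c)$. Every value of $X$ is returned by the rule at inputs arbitrarily close to $\tilde c$. Inequalities (6) and (7) now follow from the definition of $J$. □

For two random labels $Z,Z'$, draw an arc $a\to b$ whenever $a\ne b$ and $\Pr[Z=a,Z'=b]>0$. Call the pair *acyclic* if the resulting digraph has no directed cycle. In particular, an acyclic pair has no two opposite arcs.

**Lemma A.2.** *If $(Z,Z')$ is acyclic, with laws $\nu$ and $\nu'$, then $\Pr[Z\ne Z']\le k\|\nu-\nu'\|_1$.*

*Proof.* Choose $\rho:\mathcal L\to\{0,\dots,k-1\}$ strictly decreasing along every arc. Then

$$\Pr[Z\ne Z']\le\mathbb E[\rho(Z)-\rho(Z')]=\sum_a\rho(a)\big(\nu(a)-\nu'(a)\big).\qquad\square$$

Suppose now that $J<d_{\min}$. By (6), $y_{pq}$ strictly decreases along every arc of $(X_p,X_q)$, so this pair is acyclic on every edge. By Lemma A.2, $X$ is constant on any connected set of nodes that are prescribed the same law.

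We may therefore treat the branch sets of a minor as single nodes. We prescribe one law on each branch set and arbitrary laws elsewhere. Each edge of the minor is represented by an edge of $\mathcal G$.

**Proof of Theorem 1.** Suppose that $J<1/3$. No edge can carry all three arcs $a\to b$, $b\to e$ and $a\to e$. Indeed, (6) and (7) would then give

$$(1+J)w_{pq}\ge\mathrm{load}_{pq}(a,e)=\mathrm{load}_{pq}(a,b)+\mathrm{load}_{pq}(b,e)\ge2(1-J)w_{pq}.$$

Use three labels, numbered modulo 3. At $P_i$ prescribe the uniform law on $\{i,i+1\}$, and call $i$ *low* and $i+1$ *high*. At $Q_i$ prescribe the same two labels as at $P_{i+1}$, with probability $3/4$ on the high one.

On the edges $P_iP_{i+1}$ and $P_iQ_i$, the patterns low-low, high-high and low-high are the arcs $i\to i+1$, $i+1\to i+2$ and $i\to i+2$. These three patterns cannot all occur on one edge.

Let $A_i$ be the event that $P_i$ is high. All three events have probability $1/2$. On $P_iP_{i+1}$, low-low and high-high therefore have equal probability, and so do low-high and high-low. It follows that $A_i$ and $A_{i+1}$ are either equal or complementary. They cannot be complementary for all three values of $i$, so $A_i=A_{i+1}$ for some $i$.

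On the edge $P_{i+1}Q_i$ the pattern low-high occurs, because $3/4>1/2$. Acyclicity then excludes high-low, so $Q_i$ is high throughout $A_{i+1}=A_i$. On the edge $P_iQ_i$, the three patterns above consequently have probabilities $1/4$, $1/2$ and $1/4$. This is a contradiction.

Finally, the grid $\{0,1,2,3\}\times\{0,1,2\}$ has $\mathcal H$ as a minor, with branch sets

$$P_1=\{(1,0),(2,0)\},\quad P_2=\{(2,1)\},\quad P_3=\{(1,1)\},$$

$$Q_1=\{(3,0),(3,1)\},\quad Q_2=\{(1,2),(2,2)\},\quad Q_3=\{(0,0),(0,1)\}.\qquad\square$$

## Appendix B: Proof of Theorems 2 and 3 about line embeddings

Put $m=\binom k2$ and $r=3k$. By Ramsey's theorem there is an $M$ such that every coloring of the pairs of an $M$-element set with $2^m$ colors has a monochromatic subset of size $r$. Set

$$R=2mM,\qquad\gamma=\frac1{2R^m},$$

and let $N$ be the least multiple of $R$ exceeding $k^3/\gamma$. Let $\Delta_N$ consist of the points of $\Delta$ whose coordinates are multiples of $1/N$. We take $n(k)=|\Delta_N|$.

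**Lemma B.1.** *Let $(Z_\nu)_{\nu\in\Delta_N}$ be random labels on one finite probability space. Suppose that $Z_\nu$ has law $\nu$ and that every pair $(Z_\nu,Z_{\nu'})$ is acyclic. Then there are a linear order on $\mathcal L$ and outcomes $\omega_1,\dots,\omega_k$ of positive probability with the following property. For every nondecreasing sequence $\alpha_1\preceq\dots\preceq\alpha_k$, some $\nu$ has $Z_\nu(\omega_s)=\alpha_s$ for all $s$.*

*Proof.* Discard the outcomes of probability zero.

**Step 1: each pair of labels ranks the outcomes.** Fix a pair $\{a,b\}$, listed in an arbitrary order. For $0\le i\le R$, let $\nu^i$ put mass $i/R$ on $a$ and the rest on $b$. Let $A_i=\{Z_{\nu^i}=a\}$.

If $i<j$, then $A_j\setminus A_i$ is nonempty. So $A_i\setminus A_j$ is empty, since otherwise there would be two opposite arcs. The events $A_i$ are thus nested, and

$$\theta_{ab}(\omega)=\min\{i:\omega\in A_i\}$$

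is uniform on $\{1,\dots,R\}$. Moreover,

$$\theta_{ab}(\omega)<\theta_{ab}(\omega')\ \Longrightarrow\ \text{no }\nu\text{ has }Z_\nu(\omega)=b\text{ and }Z_\nu(\omega')=a.\tag{9}$$

Indeed, for $i=\theta_{ab}(\omega)$, the variable $Z_{\nu^i}$ equals $a$ at $\omega$ and $b$ at $\omega'$. Together with such a $Z_\nu$, it would produce two opposite arcs.

**Step 2: a sequence monotone in all the rankings.** A *cell* is an event on which all $m$ rankings take specified values. Call a cell *heavy* if its probability is at least $\gamma$. There are at most $R^m$ cells, so the heavy ones have total probability at least $1/2$.

We choose $M$ heavy cells greedily, so that any two differ in every ranking. After $j<M$ choices, the outcomes sharing a value of some ranking with a chosen cell have probability at most $jm/R<1/2$. Another choice is therefore possible.

Color each pair of chosen cells by recording, for each ranking, whether the later cell has the larger value. Ramsey's theorem gives heavy cells $C_1,\dots,C_r$ along which every ranking is strictly monotone. Write $a\prec b$ if $\theta_{ab}$ increases along this sequence, and $b\prec a$ otherwise. By (9), for every $\nu$,

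$$i<j,\ \omega\in C_i,\ \omega'\in C_j\ \Longrightarrow\ Z_\nu(\omega)=Z_\nu(\omega')\ \text{ or }\ Z_\nu(\omega)\prec Z_\nu(\omega').\tag{10}$$

We do not yet know that $\prec$ is transitive.

**Step 3: every law is nearly realized on these cells.** Define a probability measure by

$$\mathbb Q=\frac1r\sum_{i=1}^r\Pr[\,\cdot\mid C_i].$$

It satisfies $\mathbb Q\le\Pr/(r\gamma)$. Let $g_\nu$ be the law of $Z_\nu$ under $\mathbb Q$. We claim that for every $\tau\in\Delta$ there is a $\nu\in\Delta_N$ with

$$g_\nu(A)>\tau(A)-1/r\quad\text{for all }A\subseteq\mathcal L.\tag{11}$$

The support of $g_\nu$ lies in that of $\nu$. Hence some label $a$ in the support of $\nu$ has $g_\nu(a)\ge\tau(a)$. Color $\nu$ with such a label.

Take the standard triangulation of $\Delta$ with vertex set $\Delta_N$, in which two vertices of a simplex differ by at most $1/N$ in each coordinate. Each vertex has a color from its own support, so Sperner's lemma gives a simplex carrying all $k$ colors. Let $\nu$ be any vertex of that simplex, and let $\nu'$ be its vertex of color $a$. Lemma A.2 gives $\Pr[Z_\nu\ne Z_{\nu'}]\le k^2/N$. Thus

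$$g_\nu(a)\ge g_{\nu'}(a)-\frac{k^2}{Nr\gamma}\ge\tau(a)-\frac{k^2}{Nr\gamma}.$$

Summing over $a\in A$ and using $N>k^3/\gamma$ proves (11).

**Step 4: the relation is a linear order.** Suppose that $a\prec b\prec e\prec a$. Apply (11) with $\tau$ uniform on these three labels. Each of them has $g_\nu$-mass greater than $1/3-1/r\ge2/r$, so each occurs in at least three of the cells.

We can therefore pick three distinct cells in which $Z_\nu$ takes the values $a$, $b$ and $e$ respectively. By (10), the value picked in the earliest cell precedes both of the others. This is a contradiction, so $\prec$ is transitive.

**Step 5: realizing a sequence.** Choose any $\omega_s\in C_{3s-1}$ for $s=1,\dots,k$. Given a nondecreasing sequence $\alpha$, let $\tau$ put mass $1/k$ on each of its terms. Take $\nu$ from (11).

The set $\{a:a\preceq\alpha_s\}$ has $\tau$-mass at least $3s/r$, so its $g_\nu$-mass exceeds $(3s-1)/r$. Some label of this set therefore occurs in a cell $C_j$ with $j\ge3s$. By (10), $Z_\nu(\omega_s)\preceq\alpha_s$.

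Likewise, the set $\{a:a\succeq\alpha_s\}$ has $g_\nu$-mass exceeding $(r-3s+2)/r$. Some label of this set occurs in a cell $C_j$ with $j\le3s-2$, and so $Z_\nu(\omega_s)\succeq\alpha_s$. □

**Lemma B.2.** *Suppose that a graph with a $K_{n(k)}$ minor has a $(u,\eta)$-rule with $J<d_{\min}$. Then the labels can be numbered $1,\dots,k$ so that the following holds. For any two distinct nondecreasing sequences $\alpha,\beta\in\mathcal L^k$, there is a function $\varphi:\mathcal L\to\mathbb R$ with*

$$|\varphi(a)-\varphi(b)|\le u(a,b)\ \text{ for all }a,b,\qquad \varphi(\alpha_s)-\varphi(\beta_s)\ge d(\alpha_s,\beta_s)-J\ \text{ for all }s.$$

*If the rule is exact and continuous, the second relation holds with equality.*

*Proof.* Index the branch sets of the minor by $\Delta_N$, and prescribe the law $\nu$ on the branch set indexed by $\nu$. Apply Lemma A.1, and let $Z_\nu$ be the common value of $X$ on that branch set. Any two branch sets are adjacent, so all pairs $(Z_\nu,Z_{\nu'})$ are acyclic.

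Number the labels according to the order of Lemma B.1. That lemma gives distinct $\nu,\nu'$ realizing $\alpha$ and $\beta$ on the same outcomes $\omega_1,\dots,\omega_k$. Choose an edge $pq$ from the branch set of $\nu$ to that of $\nu'$, and take $\varphi=y_{pq}/w_{pq}$. The assertions are (4), (6) and (7). □

**Lemma B.3.** *Let $t:\mathcal L\to\mathbb R$ be injective, and put $d_t(a,b)=|t_a-t_b|$. On every weighted graph, the distance $d_t$ has a continuous exact rule with $u=d_t$.*

*Proof.* Write $E_t$ for the energy with distance $d_t$, and fix a label $a_0$. Let $Y$ be the polytope of dual solutions with $y_{pq}(a_0)=0$ and $\mathrm{load}_{pq}(a,b)\le w_{pq}d_t(a,b)$ throughout. Put $D_c(y)=\sum_p\min_ah_p(a)$. For any labeling $x$ and any $y\in Y$,

$$E_t(x)-D_c(y)=\sum_p\Big(h_p(x_p)-\min_ah_p(a)\Big)+\sum_{pq}\Big(w_{pq}d_t(x_p,x_q)-\mathrm{load}_{pq}(x_p,x_q)\Big),\tag{12}$$

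and every term on the right is nonnegative.

By the minimax theorem and transportation duality,

$$\max_{y\in Y}D_c(y)=\min_{\nu\in\Delta^{\mathcal V}}\Big[\sum_p\langle c_p,\nu_p\rangle+\sum_{pq}w_{pq}\,T(\nu_p,\nu_q)\Big],$$

where $T$ is the optimal transportation cost for $d_t$. On a line, the quantile coupling is optimal. Sampling all nodes at one common uniform quantile therefore gives a random labeling whose expected energy equals the bracket, as in [8]. Hence $\max D_c=\min E_t$. By (12), any minimizer of $E_t$ and any maximizer of $D_c$ form an exact pair.

It remains to choose the maximizer continuously. The maximizers are the $y$-parts of the solutions $(y,z)$ of

$$y\in Y,\qquad z_p\le h_p(a)\ \text{ for all }p,a,\qquad\sum_pz_p\ge\min E_t.$$

This linear system is always feasible, its matrix is fixed, and its right-hand side is Lipschitz in $c$. Hoffman's theorem [17] bounds the distance from a point to the solution set of such a system by a constant, depending only on the matrix, times the largest violation. So the compact convex set of maximizers varies continuously with $c$ in Hausdorff distance. Its unique point of least Euclidean norm is then continuous in $c$, and we take it as $y(c)$. □

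**Proof of Theorem 2.** If statement 1 holds, then $d\le d_t\le u$. The rule of Lemma B.3 is then a continuous $(u,0)$-rule for $d$, which gives statement 2. Statement 2 clearly implies statement 3.

Assume statement 3, and apply Lemma B.2 with $J=0$.

Suppose first that $d$ is a metric. Take $\alpha=(1,2,\dots,k-1,k)$ and $\beta=(2,3,\dots,k,k)$. Then $\varphi(i)-\varphi(i+1)\ge d(i,i+1)$ for every $i<k$. The triangle inequality gives $\varphi(i)-\varphi(j)\ge d(i,j)$ for all $i<j$. Thus $t=\varphi$ satisfies statement 1.

Suppose instead that $u\equiv u_0$. Given a chain $i_0<i_1<\dots<i_\ell$ with $\ell\ge1$, take $\alpha=(i_0,\dots,i_{\ell-1})$ and $\beta=(i_1,\dots,i_\ell)$. Pad both with copies of $i_\ell$ to length $k$. The length of the chain then satisfies

$$\sum_{s=1}^{\ell}d(i_{s-1},i_s)\le\varphi(i_0)-\varphi(i_\ell)\le u_0.$$

Let $t_j$ be the greatest length of an increasing chain ending at $j$, where a one-element chain has length zero. Then $0\le t_j\le u_0$, and $t_j-t_i\ge d(i,j)$ for $i<j$. This is statement 1. □

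**Proof of Theorem 3.** (a) If $d=d_t$, Lemma B.3 supplies the rule, because $d_t\le2d_{\max}$.

Conversely, suppose that a continuous exact rule exists. For $i<j<l$, apply Lemma B.2 to $\alpha=(i,i,j,\dots,j)$ and $\beta=(j,l,l,\dots,l)$. The pairs $(i,j)$, $(i,l)$ and $(j,l)$ all occur, so

$$d(i,l)=\varphi(i)-\varphi(l)=d(i,j)+d(j,l).$$

Hence $d=d_t$ for $t_i=d(1,i)$.

(b) We may assume that $J<1$. Apply Lemma B.2 to $\alpha=(1,\dots,k)$ and $\beta=(2,\dots,k,k)$. Summing over the first $k-1$ positions gives $(k-1)(1-J)\le\varphi(1)-\varphi(k)\le f$. □

## Appendix C: Proof of Theorems 4 and 5 about algorithms with memory

**Proof of Theorem 4.** Give the three nodes the lists $\{1,2\}$, $\{2,3\}$ and $\{3,1\}$, as in the three-label integrality gap example for the Potts model [9]. Eight labelings respect the lists. Two of them, $(1,2,3)$ and $(2,3,1)$, cut all three edges. The other six cut two edges each and form a hexagon under single label changes.

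For a labeling $z$ on the hexagon, define an input as follows. At node $p$, label $z_p$ costs 0, the other listed label costs $\delta$, and unlisted labels cost $4w$. Every labeling other than $z$ can be improved by one change:

- Replacing an unlisted label by $z_p$ gains at least $2w$.
- If the labeling respects the lists and cuts three edges, a change within the lists gains at least $w-\delta$.
- On the hexagon, one step towards $z$ gains $\delta$.

The algorithm must therefore return $z$.

Let $z$ cycle through $(1,2,1)$, $(1,3,3)$ and $(2,3,3)$, and consider the edge between the first two nodes. By exactness, $\mathrm{load}(1,2)=w$ in the first frame, and $\mathrm{load}(2,3)=w$ in the third. In the second frame,

$$\mathrm{load}(1,2)+\mathrm{load}(2,3)=\mathrm{load}(1,3)=w.$$

One of the two summands is at most $w/2$. That load changes by at least $w/2$, either on entering the second frame or on leaving it. □

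For Theorem 5, let $\Phi$ be the sum of all deficits. Write $W(S,S')$ for the total $W$-weight of the edges between disjoint sets $S$ and $S'$. By (5),

$$h_p(x_p)=c_p(x_p)+\tfrac12\sum_{q:\,x_q\ne x_p}W_{pq}.\tag{13}$$

**Lemma C.1.** *Suppose that the algorithm gives label $a$ to a set $S$, and put*

$$\sigma=\sum_{p\in S}c_p(a)+W(S,U\setminus S).$$

*Then $\bar E$ decreases by more than $\varepsilon\sigma$. The relabeling and the reset together increase $\Phi$ by at most $(k+1)\sigma$.*

*Proof.* After the maximum flow, every $p\in S$ has $s_p(a)\le0$, and at least one of these inequalities is strict. On edges from $S$ to $U\setminus S$, saturation gives $y_{pq}(a)=(1+\varepsilon)W_{pq}$. On edges from $S$ to $\mathcal V\setminus U$, (5) gives $y_{pq}(a)=-W_{pq}/2$. Summing the margins over $S$ yields

$$(1+\varepsilon)\sigma<\sum_{p\in S}h_p(x_p)+\tfrac12W(S,\mathcal V\setminus U).$$

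By (13), the right side is at most the old singleton cost of $S$ plus the $W$-weight of the old cut edges meeting $S$. The relabeling replaces these terms of $\bar E$ by terms whose sum is $\sigma$. This proves the first claim.

A deficit can grow only if an active height $h_p(x_p)$ rises or an inactive height falls. By (13), the rises of the active heights total at most $\sigma$. They add at most $k\sigma$ to $\Phi$.

The reset changes two kinds of variables.

- It changes $y_{pq}(a)$ on edges meeting $S$. This can lower the height of $a$ only at nodes now labeled $a$, where $a$ has no deficit.
- For $p\in S$ and a neighbor $q\in U\setminus S$, it sets $y_{qp}(x_q)$ to $W_{pq}/2$. The old value was 0 or $W_{pq}/2$, so $h_p(x_q)$ falls by at most $W_{pq}/2$. These falls total at most $\sigma$.

Adding the contributions proves the second claim. □

**Proof of Theorem 5.** The capacities and the resets preserve (5). A flow for label $a$ decreases $\Phi$ by its value and leaves the deficits of other labels unchanged. Thus a pass over the labels with no relabeling ends with $\Phi=0$. Every relabeling strictly decreases $\bar E$, so each frame terminates, and it does so with a certified pair.

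Initially $\Phi\le(k+1)\bar E_0$. Indeed, the active heights sum to $\bar E_0$, and the negative contributions to all heights sum in absolute value to at most $\bar E_0$. A change of the input of $\ell_1$-norm $\delta$ increases $\bar E$ by at most $\delta$, and increases $\Phi$ by at most $k\delta$.

Let $\Sigma$ be the sum of $\sigma$ over all relabelings. Since $\bar E\ge0$, Lemma C.1 gives $\Sigma\le(\bar E_0+\Gamma)/\varepsilon$. Since $\Phi\ge0$, the total flow $F$ satisfies

$$F\le(k+1)\bar E_0+k\Gamma+(k+1)\Sigma\le\frac{2(k+1)}\varepsilon\,(\bar E_0+\Gamma).$$

Finally, fix one balance variable. Its initial absolute value is at most $\bar E_0$, and the flows change it by at most $F$ in total. A reset from $v$ to $v'$ changes it by at most $(|v|-|v'|)+2|v'|$.

Over all resets, the terms $|v|-|v'|$ sum to at most $\bar E_0+F$. A reset to a nonzero value occurs only on an edge counted in $\sigma$, and then $2|v'|=W_{pq}\le\sigma$. The total variation is therefore at most $\bar E_0+2F+\Sigma$, which is $O(k(\bar E_0+\Gamma)/\varepsilon)$. □
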